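# Sharp thresholds for removing small errors-in-variables of unknown nature in Gaussian additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small errors in the predictors must be for their effect on all statistical procedures to be removable, when only a bound $\delta$ on their size is known. Removal means that one randomized transformation turns the observed sample into an error-free sample of the same size $n$, up to a vanishing total variation distance. Consider additive regression with $D$ components of Sobolev smoothness $s\ge2$, standard normal noise and a known regular design density on a cube. With $h=n^{-1/(2s+1)}$ and $D=o(h^{-1/2})$, we show that removal is possible if and only if $\delta=o(\delta_n^*)$, where $\delta_n^*=n^{-1/2}h^{5/4}D^{-3/4}$. The best attainable distance is of order $\min\{1,(\delta/\delta_n^*)^{2/3}\}$, up to a remainder $O(Dh^{1/2})$, and tends to one when $\delta/\delta_n^*\to\infty$. For $s=2$ and fixed $D$ the threshold is $n^{-3/4}$. This threshold is also attained without any model, for predictors in $\mathbb R^D$ whose joint law with the response satisfies a second-order smoothness condition. In the additive model with fixed $D$, the threshold becomes $n^{-1/2}$ if the errors are independent of the regression noise.

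*Keywords:* additive model; asymptotic equivalence; errors in predictors; functional principal component; Le Cam deficiency; smooth backfitting

## 1. Introduction

The theory of additive models with imperfectly observed predictors has been built one estimator at a time. In this paper we determine how small the imperfections must be for all estimators, tests and confidence sets to be handled at once. The model is that of Stone [17],

$$Y^i=f(\xi^i)+\varepsilon^i,\qquad f(x)=f_0+\sum_{j=1}^Df_j(x_j),\qquad 1\le i\le n.\tag{1}$$

In place of the predictors $\xi^i$ one observes proxies $\hat\xi^i$, about which it is known only that

$$\max_{i,j}|\hat\xi^i_j-\xi^i_j|\le\delta.\tag{2}$$

Han, Müller and Park [8] were led to this setting by functional regression, where the predictors are principal component scores that must be estimated. They showed that the smooth backfitting estimator of Mammen, Linton and Nielsen [13] keeps its limit distribution when $\delta$ is polynomially smaller than $n^{-2/5}$. They also stated this result for general errors subject only to a bound on their size. Jeon and Van Bever [10] extended the approach to Hilbertian responses and to many kinds of proxies, including scores constructed from the responses.

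The question behind these results is whether data satisfying (2) are as good as error-free data. Since (2) allows the errors to depend on the entire sample, the answer cannot be read off from results for independent errors. Indeed, Section 4 shows that (2) with $\delta=n^{-1/2}$ does not by itself protect even smooth backfitting.

We say that the errors can be *removed* if one randomized transformation of the observed data has asymptotically the law of an error-free sample, whatever the regression function and the error mechanism. Any result about the limit distribution of a procedure then carries over to that procedure applied to the transformed data.

Our main result concerns standard normal noise, a known regular design on a cube, smoothness $s\ge2$ and $D=o(n^{1/(4s+2)})$. Under these conditions the errors can be removed if and only if

$$\delta=o\big(n^{-1/2-5/(8s+4)}D^{-3/4}\big).$$

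For $s=2$, the smoothness used in [8], this is $\delta=o((nD)^{-3/4})$. For fixed $D$ we also show that $\delta=o(n^{-3/4})$ suffices for unbounded predictors under a second-order smoothness condition alone, without additivity or knowledge of the design or noise distribution. Finally, for fixed $D$ we treat errors that are independent of the regression noise. For these the threshold in the additive model is $n^{-1/2}$. The condition $\delta=o(n^{-2/5})$ for $s=2$ reappears if one permits a negligible change of $f$.

Independent measurement errors of fixed size and known distribution lead to deconvolution (Fan and Truong [7], Han and Park [9]). Mammen, Rothe and Schienle [14] study local linear regression with predictors from a first-stage estimator. Chao and Dobriban [3] allow adversarial perturbations of the observations and obtain minimax risks for particular estimation problems. We compare entire experiments in the sense of Le Cam [12]. For error-free data, regression has been compared with white noise by Brown and Low [2] and Reiß [16], and in the additive case by Jirak, Meister and Rohde [11]. We are not aware of an earlier sharp comparison under (2).

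Our construction combines a finite-dimensional reduction of the kind used in [16] with Gaussian noise that conceals a bounded perturbation, a device familiar from differential privacy [6]. The main difficulty is the lower bound. There we let the errors push one linear statistic close to a lattice, as in the watermarking scheme of Chen and Wornell [4]. We then show that no transformation can erase this mark without a detectable loss of information. We detect the loss through the fluctuations of a Bayes estimation error, an idea also used for sample amplification [1] and for lower bounds on Le Cam distances [15].

Section 2 describes the problem and the transformation, and Section 3 contains the theorems. Section 4 relates them to smooth backfitting and functional predictors. The proofs are in Section 5.

## 2. Methodology

### 2.1. Error mechanisms

Let the $\xi^i$ in (1) be independent with a known density $p$ on $[0,1]^D$, and let the $\varepsilon^i$ be independent standard normal variables, independent of the predictors. Both $D$ and $p$ may depend on $n$. For fixed $s\ge2$ and $R>0$, let $\mathcal F$ be the class of additive functions with

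$$|f_0|\le R,\qquad \int_0^1f_j=0,\qquad \|f_j\|_{H^s[0,1]}\le R,\qquad 1\le j\le D.$$

Write $P_f$ for the law of the whole sample $Z=(\xi^i,Y^i)_{i\le n}$, and put $h=n^{-1/(2s+1)}$.

An *error mechanism of size $\delta$* is a Markov kernel $A$ that maps $Z$ to $\hat Z=(\hat\xi^i,Y^i)_{i\le n}$, where $\hat\xi^i\in[0,1]^D$ and (2) holds. The quantity of interest is

$$\Delta_n(\delta)=\inf_Q\ \sup_{f\in\mathcal F}\ \sup_A\ \|QAP_f-P_f\|_{\rm TV}.\tag{3}$$

Here $Q$ ranges over all Markov kernels from the sample space to itself, and total variation is the largest difference between the probabilities of an event. Thus (3) is Le Cam's deficiency of the observed experiment relative to the error-free one, with $A$ as a nuisance parameter. If (2) holds only with probability $1-\alpha$, our upper bounds increase by at most $\alpha$.

We call $A$ *response-blind* if the true and observed predictors are jointly independent of $(\varepsilon^i)_{i\le n}$. Restricting (3) to such mechanisms defines $\Delta_n^0(\delta)$.

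### 2.2. A basis for additive functions

For $l\ge0$, let $V_l$ consist of the additive functions whose components are splines of order $\lceil s\rceil+2$ with simple knots at the multiples of $2^{-l}$. Gram–Schmidt orthogonalization along $V_0\subset V_1\subset\cdots$ gives an $L_2(p)$-orthonormal basis $(e_k)$ of the additive functions. Put $\omega_k=2^l$ if $e_k$ is added at level $l$. For $g=\sum_k\vartheta_ke_k$ define

$$|g|_a^2=\sum_k\omega_k^{2a}\vartheta_k^2.$$

Given a power of two $J$, we retain the $e_k$ with $\omega_k\le J$. Let $\mathbf B$ and $\hat{\mathbf B}$ be the matrices with $(i,k)$ entries $n^{-1/2}e_k(\xi^i)$ and $n^{-1/2}e_k(\hat\xi^i)$, respectively.

### 2.3. Removal of the errors

Unless stated otherwise, take $J\in[h^{-3/2},2h^{-3/2})$ and $\sigma=(\delta n^{1/2}h^{5/2})^{1/3}$. The transformation has three steps.

1. Compute the scaled least squares coefficients $\hat T=(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1}\hat{\mathbf B}^\top Y$. Set $\hat T=0$ if the inverse does not exist.

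2. With independent standard normal $\zeta_k$, put
$$T_k^*=\begin{cases}\hat T_k+\sigma h^{-1}\zeta_k,&\omega_k\le h^{-1},\\[2pt] (1+\sigma^2\omega_k^2)^{-1/2}(\hat T_k+\sigma\omega_k\zeta_k),&\omega_k>h^{-1}.\end{cases}$$

3. Draw $n$ new predictors $\xi^{*i}$ from $p$, and independently draw $\varepsilon^*\sim N(0,I_n)$. Let $\mathbf B_*$ be the matrix of the new predictors and $\mathbf H_*$ the projection onto its column space. Return the $\xi^{*i}$ with the responses
$$Y^*=\mathbf B_*T^*+(I-\mathbf H_*)\varepsilon^*.$$

The noise in the second step grows with the frequency, because a displacement of the predictors affects the high-frequency coefficients most.

## 3. Theoretical properties

### 3.1. The threshold for additive models

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm of a function and make the following assumptions, with a constant $C_0$ that does not depend on $n$.

(A1) The function $\log p$ is continuously differentiable on $[0,1]^D$, and $|\partial_j\log p|\le C_0$ for all $j$.

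(A2) For every additive $g$, $C_0^{-1}\|g\|^2\le Eg(\xi)^2\le C_0\|g\|^2$.

(A3) The number of predictors satisfies $\rho_n:=Dh^{1/2}\to0$.

For fixed $D$, these hold for every fixed positive and continuously differentiable density on the cube. Define

$$\delta_n^*=n^{-1/2}h^{5/4}D^{-3/4}.$$

**Theorem 1.** *In the model of Section 2.1, assume* (A1)–(A3).

(i) *There are constants $c,C>0$, depending only on $s,R,C_0$, such that for all large $n$ and all $\delta>0$,*

$$c\min\{1,(\delta/\delta_n^*)^{2/3}\}-\rho_n\ \le\ \Delta_n(\delta)\ \le\ C\{(\delta/\delta_n^*)^{2/3}+\rho_n\}.$$

*The transformation of Section 2.3 attains the upper bound. In particular, $\Delta_n(\delta_n)\to0$ if and only if $\delta_n/\delta_n^*\to0$.*

(ii) *If $\delta_n/\delta_n^*\to\infty$, then $\Delta_n(\delta_n)\to1$.*

Part (ii) says that the failure above the threshold is complete. For any transformation there are a regression function, an error mechanism and a test of that regression function with the following property. The test has size tending to zero on error-free data, yet rejects with probability tending to one on the transformed data.

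One might expect the threshold to be set by the confounding of two regression functions. Heuristically, errors of size $\delta$ can imitate an oscillation of frequency $k$ and amplitude $\delta k$. This oscillation belongs to $\mathcal F$ if $\delta k\lesssim k^{-s}$, and is visible if $\delta k\gtrsim n^{-1/2}$. For fixed $D$ this suggests the threshold $n^{-1/2-1/(2s)}$. By Theorem 1, the suggestion is correct for $s=2$ and too large by a power of $n$ for every $s>2$.

The actual obstruction is as follows. About $N=D/h$ standardized coefficients carry information, and the errors can move a suitable combination of them by $\delta\sqrt{nD}/h$. This suffices to place the combination near a fine lattice. The transformation does not know which combination was marked, so it must disturb most of them by a comparable amount. A disturbance much larger than $N^{-1/4}$ per coefficient is detectable. Equating the two scales gives $\delta_n^*$.

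### 3.2. Removal without a model

At smoothness two, the same threshold can be reached under much weaker assumptions. Let the predictors now take values in $\mathbb R^D$. Let $\mathcal Q(R_1)$ be the class of laws of $(\xi,Y)$ such that $\xi$ has a conditional density $q_y$ given $Y=y$, whose distributional Laplacian has the form

$$\sum_j\partial_j^2q_y=\ell(\cdot,y)\,q_y,\qquad\text{with }E\ell(\xi,Y)^2\le R_1^2.$$

Write $\Phi$ for the standard normal distribution function. Let $\mathcal G$ be the family of laws

$$\xi\sim N(0,I_D),\qquad Y=f(\Phi(\xi_1),\dots,\Phi(\xi_D))+\varepsilon,$$

where $f\in\mathcal F$ with $s=2$ and $\varepsilon\sim N(0,1)$ is independent of $\xi$. We will see that $\mathcal G\subset\mathcal Q(R_1)$ for large $R_1$.

**Theorem 2.** (i) *Add independent $N(0,\sigma^2)$ noise to each $\hat\xi^i_j$, where $\sigma^3=\sqrt D\,\delta/R_1$. For every law in $\mathcal Q(R_1)$ and every mechanism of size $\delta$, the total variation distance between the result and an error-free sample is at most*

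$$\tfrac34(DR_1)^{1/3}n^{1/2}\delta^{2/3}.$$

(ii) *Let $D$ be fixed and $\mathcal G\subset\mathcal P\subset\mathcal Q(R_1)$. The deficiency* (3) *for the model $\mathcal P$ tends to zero if and only if $n^{3/4}\delta_n\to0$. It tends to one if $n^{3/4}\delta_n\to\infty$.*

Thus $n^{-3/4}$ is the threshold for every model between $\mathcal G$ and $\mathcal Q(R_1)$, in every fixed dimension.

### 3.3. Response-blind errors

**Theorem 3.** *In the model of Section 2.1, let $D$ and $p$ be fixed and assume* (A1) *and* (A2).

(i) *$\Delta_n^0(\delta_n)\to0$ if and only if $n^{1/2}\delta_n\to0$.*

(ii) *If $\delta_n=o(h^s)$, there is a transformation with the following property, uniformly over $f\in\mathcal F$ and response-blind mechanisms of size $\delta_n$. Given the true and observed predictors, the law of its output is within $o_p(1)$ of $P_{f^\dagger}$ in total variation. Here $f^\dagger$ is an additive function, determined by $f$ and these predictors, with*

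$$\|f^\dagger-f\|=o_p(h^s),\qquad |f^\dagger|_s\le|f|_s+o_p(1).$$

Since $h^s$ is the optimal rate of estimation, the change from $f$ to $f^\dagger$ is negligible for estimation in $L_2$. For $s=2$, the condition in (ii) is $\delta_n=o(n^{-2/5})$.

We do not treat $s<2$, and we do not claim that the range of $D$ in (A3) is the largest possible. For $s>2$, the upper bound of Theorem 1 uses the known design density and the normal noise.

## 4. Illustration with smooth backfitting and functional predictors

The distinction between the two kinds of errors matters already for smooth backfitting. Take $D=1$, a uniform design, $f=0$ and $\delta=n^{-1/2}$, and let

$$\hat\xi^i=\xi^i-\delta\operatorname{sgn}(Y^i)\operatorname{sgn}(\xi^i-\tfrac12)\,\mathbb I(|\xi^i-\tfrac12|\le\tfrac14).$$

The estimator of [8] is then the Nadaraya–Watson estimator minus the mean response. Use the bandwidth $h=n^{-1/5}$ and a smooth, symmetric, compactly supported probability kernel $\mathcal K$ with $\mathcal K(0)>0$. At the point $1/2$, the denominator tends to one in probability. The numerator has variance $O((nh)^{-1})$ and mean

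$$2E|\varepsilon|\int_0^{\delta/h}\mathcal K(u)\,du\asymp n^{-3/10}.$$

The estimation error is therefore of exact order $n^{-3/10}$. Hence the version of Theorem 2 of [8] for general errors needs an additional condition, such as response-blindness. The proof of Lemma 2 there uses this condition implicitly, by conditioning on the predictor functions. The application to principal component scores in [8] is not affected.

Theorem 3(ii) applies directly to a Gaussian predictor function with simple leading eigenvalues, when the regression noise is independent of the curves. Following Zhu, Yao and Zhang [19], standardize the first $D$ scores and transform them by $\Phi$. The design density is then known to be uniform. The estimated scores are response-blind. With the usual sign convention for eigenfunctions, Proposition 1 of [8] and the $\sqrt n$-consistency of the eigenvalues give a maximal error of $O_p(n^{-1/2+\alpha})$ for every $\alpha>0$, which is $o_p(h^s)$.

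Now take any estimator that, on error-free data, has $L_2$ error at most $Lh^s$ with probability tending to one uniformly over $|f|_s\le R'$. On the transformed data its error is at most $(L+o_p(1))h^s$, for every $f\in\mathcal F$ with $|f|_s<R'$. No analysis of the particular estimator is needed.

## 5. Technical details

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $s,R,C_0$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The Hellinger distance $H$ is the $L_2$ distance between root densities. It dominates total variation, and $H^2$ is subadditive over products. Pinsker's inequality gives

$$\|N(u,I)-N(0,I)\|_{\rm TV}\le|u|/2,\qquad \|N(0,\mathbf G^{-1})-N(0,I)\|_{\rm TV}\le C\|\mathbf G-I\|_F.\tag{4}$$

A singular $\mathbf G$ has $\|\mathbf G-I\|_F\ge1$, so the second bound also accounts for the event that a Gram matrix is singular. By (A2), the marginal densities of $p$ lie between $C_0^{-1}$ and $C_0$.

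### 5.1. Preliminary results

Let $\mathcal S_l$ be the univariate spline space of Section 2.2. We use the standard characterization (DeVore and Lorentz [5], Chapter 12)

$$\|g\|_{H^a[0,1]}^2\asymp\|g\|^2+\sum_{l\ge0}4^{al}\inf_{v\in\mathcal S_l}\|g-v\|^2,\qquad 0<a\le s.$$

For an additive $g$ with centered components, the squared Lebesgue distance to $V_l$ is the sum of the squared distances of the components to $\mathcal S_l$. By (A2), it is comparable to the squared $L_2(p)$ distance, which is $\sum_{\omega_k>2^l}\vartheta_k^2$. Summing over $l$ gives

$$|g|_a^2\asymp g_0^2+\sum_j\|g_j\|_{H^a}^2,\qquad a\in\{1,s\},\tag{5}$$

with constants that do not depend on $D$. For $f\in\mathcal F$, let $f_J$ be its projection onto the retained basis functions and $\vartheta$ the coefficient vector of $f_J$. Then

$$|f|_s^2\le CD,\qquad |f-f_J|_0^2\le CDJ^{-2s}.\tag{6}$$

Put $\boldsymbol\Omega=\operatorname{diag}(\omega_k)$ and $\mathbf W=\operatorname{diag}(\max\{\omega_k,h^{-1}\})$.

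**Lemma 1.** *Assume* (A2) *and* (A3), *and let $J\le2h^{-3/2}$ and $\delta\le1/J$.*

(a) $E\|\mathbf B^\top\mathbf B-I\|_F^2\le CD^2J^2/n$.

(b) *With probability at least $1-\rho_n$, the bound $\|(\hat{\mathbf B}-\mathbf B)\boldsymbol\Omega^{-1}\|\le C\delta\sqrt D$ holds simultaneously for all proxies satisfying* (2).

(c) *If $T^*\sim N(\sqrt n\,u,I)$, the output of step 3 is within $CDJ/\sqrt n$ of $P_g$ in total variation, where $g=\sum_ku_ke_k$.*

**Proof.** On a knot interval, the squared maximum of a spline or of its derivative is at most $CJ$ times the integral of its square. Hence every $g$ in the retained space satisfies $\|g\|_\infty^2\le CDJ|g|_0^2$. Equivalently,

$$\sup_x\sum_{\omega_k\le J}e_k(x)^2\le CDJ.\tag{7}$$

Summing the variances of the entries of $\mathbf B^\top\mathbf B$ now gives (a).

By the binomial tail bound, with probability at least $1-DJe^{-cn/J}\ge1-\rho_n$, no knot interval in any coordinate contains more than $2C_0n/J$ true predictors. If $\xi_j^i$ lies in a knot interval and $\tilde I$ is the union of that interval with its neighbors, then

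$$|g_j(\hat\xi_j^i)-g_j(\xi_j^i)|^2\le C\delta^2J\int_{\tilde I}(g_j')^2.$$

Average over $i$ and use the triangle inequality in $j$. For $g=\sum_k u_ke_k$, this and (5) give

$$|(\hat{\mathbf B}-\mathbf B)u|\le C\delta\sum_j\|g_j'\|\le C\delta\sqrt D\,|\boldsymbol\Omega u|,$$

which is (b).

If the conditional law of $T^*$ given the new predictors were $N(\sqrt n\,u,(\mathbf B_*^\top\mathbf B_*)^{-1})$, then $Y^*$ would be conditionally normal with mean $(g(\xi^{*i}))_i$ and identity covariance. So (c) follows from (a) and (4). □

Let $T$ be the statistic $\hat T$ computed from the true predictors.

**Lemma 2.** *Assume* (A2) *and* (A3). *Let $J\in[h^{-3/2},2h^{-3/2})$, $\delta\le\delta_n^*$ and $f\in\mathcal F$. The law of $T$ is within $C\rho_n$ of $N(\sqrt n\,\vartheta,I)$ in total variation. Outside an event of probability at most $C\rho_n$, all proxies satisfying* (2) *obey*

$$|\mathbf W^{-1}(\hat T-T)|\le C\delta\sqrt{nD}.$$

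**Proof.** By (4) and (6),

$$\|P_f-P_{f_J}\|_{\rm TV}\le C\sqrt{nD}\,J^{-s}\le C\sqrt{Dh^{s-1}}\le C\rho_n.\tag{8}$$

Under $P_{f_J}$, the conditional law of $T$ given the predictors is $N(\sqrt n\,\vartheta,(\mathbf B^\top\mathbf B)^{-1})$. Since $n\ge h^{-5}$, we have $DJ/\sqrt n\le2\rho_n$. The first claim follows from Lemma 1(a) and (4).

Let $r=Y-\mathbf BT$. Outside an event of probability $C\rho_n$, the bound of Lemma 1(b) holds and

$$\|\mathbf B^\top\mathbf B-I\|_F\le h^{1/2},\qquad |r|\le2\sqrt n,\qquad |\boldsymbol\Omega T|\le\sqrt n/h.$$

The first inequality follows from Lemma 1(a) and Markov's inequality. The second follows from (8), because $|r|\le|\varepsilon|$ under $P_{f_J}$. For the third, use the first claim and note that the mean of $|\boldsymbol\Omega T|^2$ under the normal law is at most $n|f|_1^2+CDJ^3\le CnD$.

When these bounds hold, $\|\hat{\mathbf B}-\mathbf B\|\le C\delta\sqrt D\,J\le Ch^{1/2}$, so $\|(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1}-I\|\le Ch^{1/2}$. The condition number of $\mathbf W$ is at most $2h^{-1/2}$, and therefore

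$$\|\mathbf W^{-1}(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1}\mathbf W\|\le C.$$

From $\mathbf B^\top r=0$ we obtain

$$\hat{\mathbf B}^\top\hat{\mathbf B}(\hat T-T)=(\hat{\mathbf B}-\mathbf B)^\top r-\hat{\mathbf B}^\top(\hat{\mathbf B}-\mathbf B)T.$$

Using $\|\mathbf W^{-1}\boldsymbol\Omega\|\le1$ for the first term and $\|\mathbf W^{-1}\|\le h$ for the second, we conclude that

$$|\mathbf W^{-1}(\hat T-T)|\le C\delta\sqrt D\,(|r|+h|\boldsymbol\Omega T|)\le C\delta\sqrt{nD}.\qquad\square$$

We next prepare the lower bounds. Let $K=\lfloor c_0/h\rfloor$, $N=DK$ and $\varphi_k(x)=\sqrt2\cos(2\pi kx)$ for $K<k\le2K$. For $\theta\in\mathbb R^N$ put

$$f_\theta(x)=n^{-1/2}\sum_{j,k}\theta_{jk}\varphi_k(x_j),\qquad P_\theta=P_{f_\theta}.$$

We use the prior $\theta\sim N(0,I_N)$. The set $\Theta=\{\theta:\max_j\sum_k\theta_{jk}^2\le2K\}$ has prior probability at least $1-De^{-cK}$. For $\theta\in\Theta$, each component of $f_\theta$ has $H^s$ norm at most a constant times $K^{s+1/2}n^{-1/2}$. We fix $c_0$ so small that $f_\theta\in\mathcal F$. By the Cauchy–Schwarz inequality, also

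$$\|f_\theta\|_\infty+\sum_j\|\partial_jf_\theta\|_\infty\le CDK^2n^{-1/2}\le C\rho_n,\qquad\theta\in\Theta.\tag{9}$$

Write $\varphi(x)=(\varphi_k(x_j))_{j,k}\in\mathbb R^N$ and define

$$S(Z)=n^{-1/2}\sum_i\varphi(\xi^i)Y^i,\qquad \mathbf G=n^{-1}\sum_i\varphi(\xi^i)\varphi(\xi^i)^\top,\qquad \boldsymbol\Gamma=E\mathbf G.$$

The eigenvalues of $\boldsymbol\Gamma$ lie in $[C_0^{-1},C_0]$, and $E\|\mathbf G-\boldsymbol\Gamma\|_F^2\le4N^2/n\to0$. Finally, let

$$a(Z)=(I+\boldsymbol\Gamma)^{-1}S(Z),\qquad U(\theta,Z)=N^{-1/2}\big\{|\theta-a(Z)|^2-\operatorname{tr}(I+\boldsymbol\Gamma)^{-1}\big\}.$$

The next lemma says that a transformation which changes $S$ substantially must increase the standardized estimation error $U$.

**Lemma 3.** *Assume* (A2) *and* (A3). *Let $\theta\sim N(0,I_N)$, $Z\sim P_\theta$ and $Z'\sim Q(Z,\cdot)$ for any Markov kernel $Q$. Then $E|U(\theta,Z)|\le C$, and*

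$$U(\theta,Z')\ge U(\theta,Z)+cN^{-1/2}|S(Z')-S(Z)|^2-\nu,$$

*where $\nu\ge0$ and $E\nu\le CN^{-1/2}$.*

**Proof.** Given $(Z,Z')$, the vector $\theta$ is normal with covariance $\boldsymbol\Sigma=(I+\mathbf G)^{-1}\le I$ and mean $m=\boldsymbol\Sigma S(Z)$. Writing $a=a(Z)$, we have

$$a-m=(I+\boldsymbol\Gamma)^{-1}(\mathbf G-\boldsymbol\Gamma)m.$$

Given the predictors, $m$ is centered with covariance $I-\boldsymbol\Sigma\le I$. Hence $E|a-m|^2\le E\|\mathbf G-\boldsymbol\Gamma\|_F^2\le C$. Moreover,

$$E\big||\theta-m|^2-\operatorname{tr}\boldsymbol\Sigma\big|\le\sqrt{2N},\qquad |\operatorname{tr}\boldsymbol\Sigma-\operatorname{tr}(I+\boldsymbol\Gamma)^{-1}|\le\sqrt N\|\mathbf G-\boldsymbol\Gamma\|_F,$$

and $E|\langle\theta-m,m-a\rangle|\le E|m-a|$. These bounds give $E|U(\theta,Z)|\le C$.

Let $d=a-a(Z')$ and $u=d/|d|$, with $u=0$ if $d=0$. Then

$$|\theta-a(Z')|^2=|\theta-a+d|^2\ge|\theta-a|^2+\tfrac12|d|^2-2\langle\theta-a,u\rangle^2.$$

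Since $u$ is a function of $(Z,Z')$, we have $E\langle\theta-a,u\rangle^2\le1+E|m-a|^2\le C$. Also $|d|\ge|S(Z')-S(Z)|/(1+C_0)$. Take $\nu=2N^{-1/2}\langle\theta-a,u\rangle^2$. □

A *key* is a pair $\kappa=(k,\eta)$ with $K<k\le2K$ and $\eta\in\{-1,1\}^D$. Put $S_\kappa=D^{-1/2}\sum_j\eta_jS_{jk}$. Averaging uniformly over the keys gives

$$\operatorname{Ave}_\kappa\{S_\kappa(z')-S_\kappa(z)\}^2=|S(z')-S(z)|^2/N.\tag{10}$$

**Lemma 4.** *Assume* (A1)–(A3). *For each key $\kappa$ there are bijections $\Psi_b$, $0\le b\le1$, of the sample space that leave the responses unchanged, with $\Psi_0$ the identity. They have the following properties, uniformly in $\kappa$, $b$ and $\theta\in\Theta$.*

(a) *The map $\Psi_b\circ\Psi_{b'}^{-1}$ is a mechanism of size $\delta$ whenever $|b-b'|\le\beta:=c(\delta/\delta_n^*)N^{-1/4}$. It moves predictor coordinates only within $[1/4,3/4]$.*

(b) $E_\theta|S_\kappa(\Psi_bZ)-S_\kappa(Z)-b|\le b\cdot o(1)$.

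(c) $H(\Psi_bP_\theta,P_\theta)\le Cb$.

**Proof.** Fix a smooth function $0\le\chi\le1$ that is supported in $[1/4,3/4]$ and equals one on $[1/3,2/3]$. Put $v(x)=-\chi(x)\sin(2\pi kx)$ and

$$\lambda=\sqrt{n/D}\;E|\varepsilon|\sum_jE(\varphi_k'v)(\xi_j).$$

Since $\varphi_k'v=2\sqrt2\pi k\,\chi\sin^2(2\pi k\,\cdot)$, we have $\lambda\asymp K\sqrt{nD}$. With $t=b/\lambda$, let $\Psi_b$ act on every observation and coordinate by

$$x_j\mapsto x_j+t\eta_j\operatorname{sgn}(y)v(x_j).$$

Because $tK\le C(nD)^{-1/2}$, each of these maps is a diffeomorphism of $[0,1]$ that fixes all points outside $[1/4,3/4]$. The displacement under $\Psi_b\circ\Psi_{b'}^{-1}$ is at most $|b-b'|/\lambda$. Since $\lambda\delta_n^*\asymp N^{-1/4}$, part (a) follows.

Taylor's formula gives

$$S_\kappa(\Psi_bZ)-S_\kappa(Z)=\frac t{\sqrt{nD}}\sum_{i,j}|Y^i|(\varphi_k'v)(\xi^i_j)+O\Big(t^2K^2\sqrt{D/n}\sum_i|Y^i|\Big).$$

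The remainder has mean absolute value at most $CbtK$. By (9), replacing $|Y^i|$ by $|\varepsilon^i|$ changes the main term by at most $Cb\rho_n$. After this replacement, the main term has mean $b$ and standard deviation at most $Cbn^{-1/2}$. This proves (b).

For (c), consider a single observation, with density $q$. The Hellinger distance is invariant under bijections, so we may compare $q$ with its image under $\Psi_b^{-1}$. That image has density $qe^{\Lambda}$, where

$$\Lambda(x,y)=\log\frac{q(\Psi_b(x,y))}{q(x,y)}+\sum_j\log\{1+t\eta_j\operatorname{sgn}(y)v'(x_j)\}.$$

By (A1) and (9),

$$|\Lambda|\le Ct(D+|y|)+t\Big|\sum_j\eta_jv'(x_j)\Big|+CDt^2K^2.$$

In particular $|\Lambda|\le1+|y|$. Since $\int v'=0$, (A2) gives $E\{\sum_j\eta_jv'(\xi_j)\}^2\le CDK^2$. Furthermore, $tD+Dt^2K^2\le CtK\sqrt D$ and $|Y|\le|\varepsilon|+1$. As $\varepsilon$ is independent of $\xi$, it follows that

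$$E(e^{\Lambda/2}-1)^2\le E\Lambda^2e^{|\Lambda|}\le Ct^2DK^2\le Cb^2/n.$$

Summing over the $n$ observations proves (c). □

### 5.2. Proof of Theorem 1

*Upper bound in* (i). We may assume $\delta\le\delta_n^*$. In step 2, $T^*$ is a fixed linear function of $\hat T+\sigma\mathbf W\zeta$. Condition on $(Z,\hat Z)$ and apply (4) and Lemma 2. Replacing $\hat T$ by $T$ then changes the law of $T^*$ by at most

$$C\rho_n+C\delta\sqrt{nD}/\sigma,$$

whatever the mechanism. Replacing $T$ by an $N(\sqrt n\,\vartheta,I)$ vector costs a further $C\rho_n$.

After these replacements the coordinates of $T^*$ are independent and normal. Those with $\omega_k\le h^{-1}$ number at most $CD/h$, and have mean $\sqrt n\,\vartheta_k$ and variance $1+\sigma^2h^{-2}$. The others have mean $(1+\sigma^2\omega_k^2)^{-1/2}\sqrt n\,\vartheta_k$ and variance one. The Kullback–Leibler divergence from $N(\sqrt n\,\vartheta,I)$ is therefore at most

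$$CD\sigma^4h^{-5}+n\sigma^4\sum_{\omega_k>1/h}\omega_k^4\vartheta_k^2\ \le\ CD\sigma^4h^{-5}+n\sigma^4h^{2s-4}|f|_s^2\ \le\ CD\sigma^4h^{-5}.$$

Here we used $s\ge2$ and (6). Pinsker's inequality, Lemma 1(c) and (8) now yield

$$\|QAP_f-P_f\|_{\rm TV}\le C\big(\rho_n+\delta\sqrt{nD}/\sigma+\sqrt D\,\sigma^2h^{-5/2}\big).$$

For our choice of $\sigma$, the last two terms both equal $(\delta/\delta_n^*)^{2/3}$.

*Proof of* (ii). Let $Q$ be any kernel and fix an integer $M$. All $o(1)$ terms below are uniform in $Q$, $\kappa$ and $\theta\in\Theta$. Put

$$b=N^{-1/4}\min\{(\delta_n/\delta_n^*)^{1/2},N^{1/8}\}.$$

Then $b\to0$ and $b^2\sqrt N\to\infty$, and eventually $Mb\le\min(1,\beta)$. Let $\mathbb L=Mb\,\mathbb Z$.

For a key $\kappa$, the mechanism $A_\kappa$ selects the first $l\in\{1,\dots,M\}$ with $\operatorname{dist}(S_\kappa(Z)+lb,\mathbb L)\le b/2$ and returns $\hat Z=\Psi_{lb}Z$. It has size $\delta_n$ by Lemma 4(a). By Lemma 4(b) and a union bound over $l$,

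$$\operatorname{dist}(S_\kappa(\hat Z),\mathbb L)\le b\quad\text{with probability }1-o(1).\tag{11}$$

Consider the event

$$\mathcal E_{\theta,\kappa}=\{z:\ U(\theta,z)\le M,\ \operatorname{dist}(S_\kappa(z),\mathbb L)>2b\}.$$

We first show that it is likely for error-free data. Given $\theta$ and the predictors, $S_\kappa(Z)$ is normal, and its variance is at least $C_0^{-1}-\|\mathbf G-\boldsymbol\Gamma\|_F$. A unimodal density $g$ gives mass at most $4/M+8b\|g\|_\infty$ to the $2b$-neighborhood of $\mathbb L$. Together with $E|U(\theta,Z)|\le C$, this gives for every key

$$E\,P_\theta(\mathcal E_{\theta,\kappa})\ge1-C/M-o(1),\tag{12}$$

where the expectation is over the prior.

We next show that the event is unlikely for the transformed data. Define

$$r_{\theta,\kappa}(z)=Q\big(z,\{z':U(\theta,z')\le M,\ |S_\kappa(z')-S_\kappa(z)|>b\}\big).$$

By (11), and because $\hat Z$ is one of the $M$ samples $\Psi_{lb}Z$, we have for $\theta\in\Theta$

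$$QA_\kappa P_\theta(\mathcal E_{\theta,\kappa})\le\sum_{l=1}^ME_\theta r_{\theta,\kappa}(\Psi_{lb}Z)+o(1)\le M\,E_\theta r_{\theta,\kappa}(Z)+o(1).\tag{13}$$

The last step uses Lemma 4(c) and $b\to0$. On the right-hand side, the input of $Q$ no longer depends on the key. We may therefore average over the keys and the prior, using Markov's inequality, (10) and Lemma 3:

$$\operatorname{Ave}_\kappa E\,r_{\theta,\kappa}(Z)\le\frac{E\big[|S(Z')-S(Z)|^2\,\mathbb I\{U(\theta,Z')\le M\}\big]}{Nb^2}\le\frac{C\,E(M+|U(\theta,Z)|+\nu)}{\sqrt N\,b^2}\to0.$$

The prior probability of $\Theta$ tends to one. By (12) and (13), there are thus $\theta\in\Theta$ and a key $\kappa$ with

$$P_\theta(\mathcal E_{\theta,\kappa})-QA_\kappa P_\theta(\mathcal E_{\theta,\kappa})\ge1-C/M-o(1).$$

Letting $n\to\infty$ and then $M\to\infty$ proves (ii).

*Lower bound in* (i). Fix $Q$, let $\alpha_0$ be the double supremum in (3), and put $\alpha=\alpha_0+\rho_n$. We must show that $\alpha\ge c\min\{1,(\delta/\delta_n^*)^{2/3}\}$. Let $L\ge1$ be a constant chosen below. We may assume $L^2\alpha\le1$. Note that $N^{-1/2}+De^{-cK}\le C\alpha$.

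We first show that $Q$ nearly preserves $S$. Let $g_L(x)=\max\{-L,\min(x,L+1)\}$. This function is nondecreasing, and for $y,\nu\ge0$,

$$g_L(x+y-\nu)\ge g_L(x)+\min(y,1)\,\mathbb I(|x|\le L)-\nu.$$

The identity is an admissible mechanism. Hence, in the setting of Lemma 3,

$$Eg_L(U(\theta,Z'))-Eg_L(U(\theta,Z))\le(2L+1)(\alpha_0+De^{-cK}).$$

Combining these inequalities with Lemma 3 gives

$$E\Big[\min\{1,N^{-1/2}|S(Z')-S(Z)|^2\}\,\mathbb I\{|U(\theta,Z)|\le L\}\Big]\le CL\alpha.\tag{14}$$

Now let $b=L\alpha^{1/2}N^{-1/4}$, so that $b\le N^{-1/4}\to0$. Define

$$\phi_\kappa(z)=\exp\{\mathrm i\pi S_\kappa(z)/b\},\qquad \psi_\kappa(z)=\int\phi_\kappa(z')\,Q(z,dz').$$

By Jensen's inequality, (10), (14) and $L^2\alpha\le1$,

$$\begin{aligned}\operatorname{Ave}_\kappa E|\psi_\kappa(Z)-\phi_\kappa(Z)|^2&\le E\min\Big\{4,\frac{\pi^2|S(Z')-S(Z)|^2}{L^2\alpha\sqrt N}\Big\}\\&\le4P(|U(\theta,Z)|>L)+\frac{CL\alpha}{L^2\alpha}\le\frac CL.\end{aligned}$$

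Choose $L$ so that this is at most $1/100$. Fix a key with $E|\psi_\kappa(Z)-\phi_\kappa(Z)|\le1/10$, and drop the subscript. By Lemma 4(c), the same bound holds up to $o(1)$ with $\Psi_bZ$ in place of $Z$. By Lemma 4(b), $E|\phi(\Psi_bZ)+\phi(Z)|=o(1)$. Since $|\phi|=1$, we obtain $E|\psi(\Psi_bZ)-\psi(Z)|\ge9/5-o(1)$. Consequently there is a $\theta\in\Theta$ with

$$E_\theta|\psi(\Psi_bZ)-\psi(Z)|\ge1.\tag{15}$$

On the other hand, $\psi$ must be insensitive to errors of size $\delta$. Let $\Xi$ be a deterministic mechanism of size $\delta$. Consider the two mechanisms that return whichever of $Z$ and $\Xi Z$ has the larger, respectively the smaller, value of $\operatorname{Re}\psi$. Both have size $\delta$. Under each of them, the mean of $\operatorname{Re}\psi(\hat Z)$ is therefore within $2\alpha_0$ of $E_\theta\operatorname{Re}\phi(Z)$. Subtracting the two means, and repeating the argument for the imaginary part, gives

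$$E_\theta|\psi(\Xi Z)-\psi(Z)|\le8\alpha_0.\tag{16}$$

Let $m=\lceil b/\beta\rceil$, $b_l=lb/m$ and $\Xi_l=\Psi_{b_{l+1}}\circ\Psi_{b_l}^{-1}$. By Lemma 4(a), (16) applies to each $\Xi_l$. Any two densities satisfy $q'\le2q+2(\sqrt{q'}-\sqrt q)^2$. Apply this to $\Psi_{b_l}P_\theta$ and $P_\theta$, and integrate the function $|\psi\circ\Xi_l-\psi|\le2$. Lemma 4(c) gives

$$E_\theta|\psi(\Psi_{b_{l+1}}Z)-\psi(\Psi_{b_l}Z)|\le16\alpha_0+Cb^2\le C\alpha.$$

Summing over $0\le l<m$ and using (15), we find $1\le Cm\alpha$. If $m=1$, then $\alpha\ge c$. Otherwise $m\le2b/\beta\le C\alpha^{1/2}\delta_n^*/\delta$, and so $\alpha^{3/2}\ge c\,\delta/\delta_n^*$. This completes the proof. □

### 5.3. Proof of Theorem 2

Conditionally on $(Z,\hat Z)$, (4) shows that adding the noise to the proxies, rather than to the true predictors, changes the output law by at most $\delta\sqrt{nD}/(2\sigma)$.

It remains to bound the effect of the noise on error-free data. Let $\gamma_t$ be the $N(0,tI_D)$ density and $q_{y,t}=\gamma_t*q_y$. The heat equation gives $\partial_tq_{y,t}=\frac12\gamma_t*(\ell q_y)$ for $t>0$. By the Cauchy–Schwarz inequality,

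$$\int\big(\partial_t\sqrt{q_{y,t}}\big)^2=\frac1{16}\int\frac{\{\gamma_t*(\ell q_y)\}^2}{\gamma_t*q_y}\le\frac1{16}\int\ell^2q_y.$$

After integration over the law of $Y$, the root density thus moves with $L_2$ speed at most $R_1/4$. Since $q_{y,t}\to q_y$ in $L_1$ as $t\to0$, the Hellinger distance for one observation is at most $R_1\sigma^2/4$. The total distance is at most

$$\frac{\delta\sqrt{nD}}{2\sigma}+\frac{\sqrt n\,R_1\sigma^2}4,$$

and the stated choice of $\sigma$ proves (i).

For a law in $\mathcal G$ with regression function $g$, direct differentiation gives

$$\ell=|\varepsilon\nabla g-\xi|^2-D-|\nabla g|^2+\varepsilon\sum_j\partial_j^2g.$$

The $H^2$ bound on the $f_j$ makes $\nabla g$ uniformly bounded and $\partial_j^2g(\xi)$ uniformly bounded in mean square. Hence $\mathcal G\subset\mathcal Q(R_1)$ for large $R_1$.

Sufficiency in (ii) follows from (i). For the lower bounds, apply $\Phi$ to each predictor. This turns $\mathcal G$ into the model of Theorem 1 with $s=2$ and uniform design. All mechanisms used for the lower bounds in Section 5.2 move coordinates only within $[1/4,3/4]$, where $\Phi^{-1}$ has Lipschitz constant less than 4. Such a mechanism of size $\delta/4$ therefore corresponds to one of size $\delta$ for $\mathcal G$. Both lower bounds of Theorem 1 carry over to $\mathcal G$, and hence to $\mathcal P$. □

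### 5.4. Proof of Theorem 3

*Construction.* Use the transformation of Section 2.3 with $\sigma=0$ and a power of two $J\le2h^{-3/2}$ such that $\delta_nJ^{3/2}\to0$. By Lemma 1,

$$\|\hat{\mathbf B}-\mathbf B\|=O_p(\delta_nJ),\qquad \|\hat{\mathbf B}^\top\hat{\mathbf B}-I\|_F=O_p(Jn^{-1/2}+\delta_nJ^{3/2})=o_p(1).$$

Because the mechanism is response-blind, the conditional law of $\hat T$ given both sets of predictors is $N(\sqrt n\,\vartheta^\dagger,(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1})$, where

$$\vartheta^\dagger-\vartheta=(\hat{\mathbf B}^\top\hat{\mathbf B})^{-1}\hat{\mathbf B}^\top\{(\mathbf B-\hat{\mathbf B})\vartheta+u\},\qquad u_i=n^{-1/2}(f-f_J)(\xi^i).$$

On the negligible event that the inverse does not exist, set $\vartheta^\dagger=\vartheta$. Put $f^\dagger=\sum_k\vartheta_k^\dagger e_k$. By (4) and Lemma 1(c), the conditional law of the output is within $o_p(1)$ of $P_{f^\dagger}$.

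Lemma 1(b) and (6) give $|(\mathbf B-\hat{\mathbf B})\vartheta|=O_p(\delta_n)$ and $|u|=O_p(J^{-s})$. Since $f-f_J$ is orthogonal to the retained basis functions, (7) gives $E|\mathbf B^\top u|^2\le CJ^{1-2s}/n$. Therefore, uniformly in $f$ and the mechanism,

$$|f^\dagger-f_J|_0=O_p(\delta_n+n^{-1/2}J^{1/2-s}).\tag{17}$$

For (ii), let $Jh\to\infty$ so slowly that $J\le2h^{-3/2}$ and $\delta_nJ^s\to0$. Then (17) is $o_p(J^{-s})$. Hence $|f^\dagger-f_J|_s=o_p(1)$ and $\|f^\dagger-f\|=O_p(J^{-s})=o_p(h^s)$. Since $|f_J|_s\le|f|_s$, part (ii) follows.

For sufficiency in (i), take $J\in[h^{-3/2},2h^{-3/2})$. This choice is allowed because $J^3\le8n$ and $\sqrt n\,\delta_n\to0$. By (17) and (8), $\|P_{f^\dagger}-P_f\|_{\rm TV}=o_p(1)$, so $\Delta_n^0(\delta_n)\to0$.

*Necessity in* (i). Suppose that $\sqrt n\,\delta_n\ge t_0>0$ along a subsequence. Take $f(x)=c(x_1-\frac12)$ with $c>0$ so small that $f\in\mathcal F$, and put $\tilde f=f-n^{-1/2}$. With $\chi$ as in the proof of Lemma 4 and $0<t\le t_0$, let $A$ replace each $\xi_1^i$ by $\xi_1^i+tn^{-1/2}\chi(\xi_1^i)$. This mechanism is response-blind.

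The one-observation laws of $AP_f$ and $P_{\tilde f}$ are $n^{-1/2}$-perturbations of that of $P_f$. Both are differentiable in quadratic mean, with respective scores $t\ell_1$ and $\ell_2$, where

$$\ell_1=-\chi'(\xi_1)-\chi(\xi_1)\{\partial_1\log p(\xi)+c\varepsilon\},\qquad \ell_2=-\varepsilon.$$

Since $E\ell_1\ell_2=cE\chi(\xi_1)>0$, we can fix $t$ so small that $v^2:=E(t\ell_1-\ell_2)^2<1$. Local asymptotic normality ([18], Theorem 7.2) gives

$$\|AP_f-P_{\tilde f}\|_{\rm TV}\to2\Phi(v/2)-1,\qquad \|P_f-P_{\tilde f}\|_{\rm TV}\to2\Phi(1/2)-1.$$

Markov kernels do not increase total variation. The triangle inequality therefore gives

$$\liminf\Delta_n^0(\delta_n)\ge\Phi(1/2)-\Phi(v/2)>0$$

along the subsequence. □
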